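\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Joint Classicalization of Several Quantum Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case expectation of one observable over a sandwiched R\'enyi ball equals that of a classical random variable. We ask how well a single classical law on $\R^d$ can serve for all linear combinations of $d$ observables of a finite quantum system. At a fixed budget and for two-sided deviations, a Euclidean model loses a factor $d^{\delta}$, where $\delta=|1/\alpha-1/2|$ and $\alpha>1$ is the order. We lower this exponent for every $\alpha\in(1,2)$, and at $\alpha=4/3$ we show that the optimal exponent is $\delta/2$. In particular, every real $d$-dimensional subspace of the Schatten class $S_4$ embeds in $L^4$ with distortion at most $d^{1/8}$. If the classical model must be a valid bound in every direction but accurate only in mean width, we show that the optimal exponent is $\delta/2$ for outer models with $\alpha\in(1,3/2]$ and for inner models with $\alpha=\infty$. These results rest on a noncommutative Khintchine inequality that assumes no independence. At $\alpha=1$ we prove an exact statement, valid at all budgets: after multiplication by a Gaussian factor of covariance $\Sigma$, the partition function in $d$ fields is the Laplace transform of a probability measure, provided its logarithm $\Phi$ satisfies $\tr(\Sigma^{-1}\nabla^2\Phi)\le\pi^2/4$ everywhere. No larger constant works for all $d$. None of the bounds depends on the dimension of the Hilbert space.
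\end{abstract}

\section{Introduction}

Is quantum robustness still a classical problem when more than one observable is at stake? Let $\sigma$ be a faithful state on $\mathbb C^n$ and let $H_\alpha$ be the sandwiched R\'enyi divergence in its Hellinger normalization. Rey-Bellet \cite{RB} proved that the robust value
\[
V_\alpha(q;L)=\sup\{\tr(L\rho):H_\alpha(\rho\|\sigma)\le q\}
\]
equals the classical robust value of a probability measure on the real line, a reduction he calls \emph{classicalization}. The measure depends on $L$. A decision problem, however, compares a family of losses under one model of uncertainty. For the linear family
\[
L_t=t_1L_1+\dots+t_dL_d,\qquad t\in\R^d,
\]
a classical model is a single law $\omega$ on $\R^d$, with $x\mapsto\ip tx$ standing for $L_t$. We ask how accurate such a model can be, uniformly in $n$, $\sigma$ and the observables.

For $\alpha>1$ we fix a budget $q>0$ and compare the two-sided deviations
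\[
W(t)=\sup_{H_\alpha(\rho\|\sigma)\le q}\bigl|\tr L_t(\rho-\sigma)\bigr|,
\qquad
W^{\cl}_\omega(t)=\sup_{H^{\cl}_\alpha(P\|\omega)\le q}\Bigl|\int\ip tx\,d(P-\omega)\Bigr|.
\]
Put $p=\alpha/(\alpha-1)$ and $\delta=|1/\alpha-1/2|$. Up to constants depending only on $\alpha$ and $q$, the first deviation is a Schatten $p$-norm and the second is an $L^p$-norm (Lemma~\ref{lem:norm}). Known results then place the worst distortion between $d^{\delta/2}$ and $d^{\delta}$. The lower bound comes from a full matrix algebra. The upper bound comes from replacing the uncertainty set by an ellipsoid.

Our main result is that the ellipsoid is polynomially suboptimal for $1<\alpha<2$. Corollary~\ref{cor:uniform} gives a law $\omega$ with
\begin{equation}\label{eq:intro-uniform}
W(t)\le W^{\cl}_\omega(t)\le C_{\alpha,q}\,d^{\,e}\,W(t)\quad\text{for all }t,
\qquad e=\delta\max\{2\delta,\,1-2\delta\}<\delta .
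\end{equation}
At $\alpha=4/3$ we have $e=\delta/2=1/8$, which meets the lower bound. At this order no family of $d$ observables, on a Hilbert space of any dimension, is further from classical than the matrices of size $\sqrt d$, up to a constant. Behind \eqref{eq:intro-uniform} is a statement about Banach spaces, Theorem~\ref{thm:embed}: for $2<p<\infty$, every real $d$-dimensional subspace of $S_p$ embeds in $L^p$ with distortion at most $d^{\,e}$.

We obtain the optimal exponent on an interval of orders when accuracy is measured by mean width. Let $g$ be a standard Gaussian vector in $\R^d$. For $1<\alpha\le3/2$ there is a law $\omega$ with
\begin{equation}\label{eq:intro-mean}
W\le W^{\cl}_\omega\ \text{ on }\R^d,
\qquad
\E\,W^{\cl}_\omega(g)\le C_{\alpha,q}\,d^{\,\delta/2}\,\E\,W(g).
\end{equation}
At $\alpha=\infty$, the order of the quantum conditional value-at-risk, there is an inner model, $W^{\cl}_\omega\le W$, which keeps a fraction of order $d^{-1/4}$ of the mean width (Corollary~\ref{cor:mean}). Both exponents are optimal (Proposition~\ref{prop:lower}). The analytic content of \eqref{eq:intro-mean} is Theorem~\ref{thm:khintchine}: if $3\le p<\infty$ and a random vector $X$ satisfies $\E|\ip xX|^p\le|x|^p$ for all $x$, then for all Hermitian matrices $A_i$,
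\[
\Bigl(\E\Bigl\|\sum_{i=1}^dX_iA_i\Bigr\|_p^p\Bigr)^{1/p}
\le d^{\frac14-\frac1{2p}}\,\Bigl\|\Bigl(\sum_{i=1}^dA_i^2\Bigr)^{1/2}\Bigr\|_p .
\]

One mechanism underlies these results. An ellipsoid misjudges a matrix when its norm is carried by a small spectral subspace. Many such matrices in a space of dimension $d$ must have large mutual inner products. Two matrices can have a large inner product only if their ranges overlap, and overlapping ranges can be detected by a measurement, whose outcome is classical. So the directions that a Euclidean model misses are partly visible to a measurement.

At $\alpha=1$ we obtain an exact result. Let $\Phi(t)=\log\tr e^{\log\sigma+L_t}$. By Stahl's theorem $e^{\Phi}$ is a Laplace transform of a positive measure along each line, but it need not be one on $\R^d$. Theorem~\ref{thm:stahl} states that for every positive definite $\Sigma$,
\[
\sup_t\tr\bigl(\Sigma^{-1}\nabla^2\Phi(t)\bigr)\le\frac{\pi^2}{4}
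\quad\Longrightarrow\quad
e^{\Phi(t)+\frac12\ip t{\Sigma t}}=\int_{\R^d}e^{\ip tx}\,d\omega(x)
\]
with $\omega$ a probability measure, and that $\pi^2/4$ is the best constant independent of $d$. The law $\omega$ bounds the robust values of all the $L_t$, at all budgets, with an explicit additive error (Corollary~\ref{cor:entropy}).

We do not determine the optimal exponent in \eqref{eq:intro-uniform} for $\alpha\ne4/3$, and for $\alpha>2$ we do not improve the uniform bound $d^\delta$.

\textbf{Related work.} Classicalization of one observable is due to Rey-Bellet \cite{RB}. It builds on Stahl's proof \cite{Stahl} of the Bessis--Moussa--Villani conjecture \cite{BMV} and on Hein\"avaara's tracial joint spectral measure \cite{Hei}, since extended to finite von Neumann algebras \cite{PRT}. These results concern two operators. Hein\"avaara showed that real planes in $S_p$ embed isometrically in $L^p$, and that three-dimensional subspaces in general do not \cite{Hei,Hei3}. The Euclidean bound $d^\delta$ is Lewis's for subspaces of $L^p$ \cite{Lewis} and Tomczak-Jaegermann's for subspaces of $S_p$ \cite{TJ}; see also \cite{NPS}. To our knowledge it was the best general bound for embedding a $d$-dimensional subspace of $S_p$ in $L^p$. The obstruction given by full matrix algebras is classical \cite{McC,GL,Pis}, and we reprove it only to match our formulation.

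The Khintchine inequality for independent signs is due to Lust-Piquard and Pisier \cite{LP,LPP}. That a scalar $\Lambda(p)$ inequality need not imply a dimension-free matrix one was shown by Harcharras \cite{Har}; we find the largest possible loss for $p\ge3$. Our proofs use the embedding criterion of Lindenstrauss and Pe\l czy\'nski \cite{LiPe}, measurements modelled on the pretty good measurement \cite{HW}, the rank inequality behind the Welch bound \cite{Welch}, and the counting of eigenvalues of tensor powers familiar from \cite{HP}. For $\sigma=I/n$, the signed distribution with Laplace transform $e^\Phi$ is the Wigner distribution of Schwonnek and Werner \cite{SW}. Smoothing a quasi-probability by a Gaussian goes back to Husimi \cite{Hus}, and our contour shift is the saddlepoint method of Daniels \cite{Dan}.

Section~\ref{sec:joint} reduces the problem for $\alpha>1$ to inequalities between norms. Section~\ref{sec:vis} contains the main estimate. Section~\ref{sec:uniform} applies it to uniform approximation and Section~\ref{sec:mean} to mean width, with the matching lower bounds. Section~\ref{sec:entropy} treats $\alpha=1$ and Section~\ref{sec:disc} lists open problems. Appendix A proves the duality lemma.

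\section*{Notation}

$\sigma>0$: the reference state on $\mathbb C^n$. $L_1,\dots,L_d$: Hermitian matrices; $\hat L=L-\tr(L\sigma)I$. $\|\cdot\|_p$: the Schatten norm; $S_p$: the Schatten class on $\ell_2$. $|x|$: the Euclidean norm. $g$: a standard Gaussian vector in $\R^d$.

\textbf{R\'enyi data} ($1<\alpha\le\infty$): $p=\alpha/(\alpha-1)$, with $p=1$ at $\alpha=\infty$; $s=p/2$; $\beta=1/(2p)$; $\delta=|1/2-1/p|$. For finite $\alpha$,
\[
H_\alpha(\rho\|\sigma)=\frac{\|\sigma^{-\beta}\rho\sigma^{-\beta}\|_\alpha^\alpha-1}{\alpha-1},
\qquad \kappa=(1+(\alpha-1)q)^{1/\alpha}.
\]
At $\alpha=\infty$, $H_\infty(\rho\|\sigma)=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty-1$ and $\kappa=1+q$. $H_1$: the relative entropy. The classical divergence $H^{\cl}_\alpha(P\|\omega)$ uses the norm of $dP/d\omega$ in $L^\alpha(\omega)$, and is $+\infty$ unless $P\ll\omega$. Constants $C_{\alpha,q}$, $c_{\alpha,q}>0$ depend only on their subscripts and may change from line to line.

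\section{The joint problem}\label{sec:joint}

Fix $1<\alpha\le\infty$ and $q>0$, and put
\begin{equation}\label{eq:A}
A(t)=\sigma^\beta\hat L_t\,\sigma^\beta=\sum_it_iA_i,
\qquad c_-=2^{-1/p}(1-\kappa^{-1}),\qquad c_+=\kappa .
\end{equation}

\begin{lemma}[Deviations are norms]\label{lem:norm}
For every $t$ and every centered, compactly supported law $\omega$ on $\R^d$,
\[
c_-\|A(t)\|_p\le W(t)\le c_+\|A(t)\|_p,
\qquad
c_-\|\ip t\cdot\|_{L^p(\omega)}\le W^{\cl}_\omega(t)\le c_+\|\ip t\cdot\|_{L^p(\omega)} .
\]
\end{lemma}

\begin{proof}
Write $A=A(t)$ and $X=\sigma^{-\beta}\rho\sigma^{-\beta}$. The constraints are $X\ge0$, $\tr(\sigma^{2\beta}X)=1$ and $\|X\|_\alpha\le\kappa$, and the objective is $|\tr(AX)|$. H\"older's inequality gives the upper bound.

For the lower bound choose $Y\ge0$ with $\|Y\|_\alpha=1$ and $|\tr(AY)|=\max\|A_\pm\|_p\ge2^{-1/p}\|A\|_p$. Then $u=\tr(\sigma^{2\beta}Y)\in[0,1]$, because $\|\sigma^{2\beta}\|_p=1$. The matrix
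\[
X=\frac{\sigma^{1/\alpha}+(\kappa-1)Y}{1+(\kappa-1)u}
\]
is feasible. Since $\tr(A\sigma^{1/\alpha})=0$, it has $|\tr(AX)|\ge c_-\|A\|_p$. The classical proof is the same, with $X=dP/d\omega$ and the constant function $1$ in place of the powers of $\sigma$.
\end{proof}

For a finite positive measure $m$ on the unit sphere of $\R^d$ write $\widehat m(t)=\int|\ip xt|^p\,dm(x)$. If $m$ has mass $M>0$, draw $x$ from $m/M$ and let $\omega$ be the law of $\pm M^{1/p}x$, with an independent fair sign. If $M=0$, let $\omega$ be the point mass at $0$. Then $\omega$ is centered and
\begin{equation}\label{eq:model}
\|\ip t\cdot\|_{L^p(\omega)}^p=\widehat m(t).
\end{equation}
We construct the measures $m$ by duality. Part (i) of the next lemma is the criterion of \cite{LiPe}.

\begin{lemma}[Duality]\label{lem:dual}
Let $1\le p<\infty$, let $\varphi$ be the $p$-th power of a seminorm on $\R^d$, and let $D\ge0$. All families of vectors below are finite.
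\begin{enumerate}[label=(\roman*)]
\item Let $D\ge1$. Suppose that $\sum_j\varphi(t_j)\le D\sum_k\varphi(t'_k)$ whenever $\sum_j|\ip x{t_j}|^p\le\sum_k|\ip x{t'_k}|^p$ for all $x$. Then $\varphi\le\widehat m\le D\varphi$ for some $m$.
\item Suppose that $\sum_j\varphi(t_j)\le D$ whenever $\sum_j|\ip x{t_j}|^p\le|x|^p$ for all $x$. Then $\varphi\le\widehat m$ for some $m$ of mass $D$.
\item Suppose that $\sum_j\varphi(t_j)\ge D$ whenever $\sum_j|\ip x{t_j}|^p\ge|x|^p$ for all $x$. Then $\widehat m\le\varphi$ for some $m$ of mass $D$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A.

\section{Visibility}\label{sec:vis}

In this section $2<p<\infty$, so that $s=p/2>1$. Let $(F_j)_{j\in\Omega}$ be a finite family of Hermitian $n\times n$ matrices, with \emph{mass} $S=\sum_j\|F_j\|_p^p>0$. The following quantity bounds the share of this mass that a measurement can register.

\begin{definition}[Visibility]
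The family has \emph{visibility at most $v$} if, for all $a,b>0$ and every finite family of matrices $M_k\ge0$ with $\sum_kM_k\le aI$ and $\tr M_k\le b$,
\begin{equation}\label{eq:vis}
\sum_{j,k}\bigl(\tr M_kF_j^2\bigr)^s\le v\,S\,a\,b^{s-1}.
\end{equation}
\end{definition}

Every family has visibility at most $1$. Indeed, Jensen's inequality for the spectral measure of a Hermitian $F$ gives $(\tr MF^2)^s\le(\tr M)^{s-1}\tr(M|F|^p)$, and so
\begin{equation}\label{eq:jensen}
\sum_k\bigl(\tr M_kF^2\bigr)^s\le a\,b^{s-1}\|F\|_p^p .
\end{equation}
Our aim is to show that the visibility cannot be small when the family spans a space of low dimension.

Let $h=\sum_j|F_j|^p$. Let $n_1$ be the number of distinct pairs $(\lambda,r)$ such that $\lambda>0$ is an eigenvalue of multiplicity $r$ of some $|F_j|$. Let $n_2$ be the number of distinct positive eigenvalues of $h$. We call $K=n_1n_2^2$ the \emph{complexity} of the family. Our estimates lose powers of $K$, and tensor powers will remove the loss.

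\begin{lemma}[Tensor powers]\label{lem:tensor}
The family $(F_{j_1}\otimes\dots\otimes F_{j_N})$, indexed by $\Omega^N$, has mass $S^N$. Its complexity $K_N$ is bounded by a polynomial in $N$.
\end{lemma}

\begin{proof}
The singular values of a member, with their multiplicities, depend only on how often each index occurs in $(j_1,\dots,j_N)$. There are at most $(N+1)^{|\Omega|}$ such frequency vectors. Each singular value is a product of $N$ numbers from a list of length $n|\Omega|$. Hence $n_1\le(N+1)^{(n+1)|\Omega|}$ for the tensor power. Its matrix $h$ is $h^{\otimes N}$, which has trace $S^N$ and at most $(N+1)^n$ distinct eigenvalues.
\end{proof}

The next lemma isolates one spectral level of the family and converts \eqref{eq:vis} into bounds on a Gram matrix.

\begin{lemma}[Flattening]\label{lem:flat}
Suppose the family has mass $S$, complexity $K$ and visibility at most $v$. Then there are a set $\Omega_0\subset\Omega$, numbers $T\ge|\Omega_0|$ and $\xi>0$, a linear map $J$ from the Hermitian matrices to a real Hilbert space, and vectors $(y_j)_{j\in\Omega_0}$ of norm at most $1$ in that space, with the following properties. Here $c_{jk}=\ip{y_j}{y_k}$, and $j,k$ run over $\Omega_0$.
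\begin{enumerate}[label=(\alph*)]
\item $\sum_j\ip{y_j}{JF_j}\ge T/K$.
\item $\sum_{j,k}|c_{jk}|\le T^2/\xi$ and $\sum_{j,k}|c_{jk}|^s\le vT^2/\xi$.
\item $\sum_j\|JF_j\|^p\le vT\xi^{s-1}$.
\item $\sum_{j,k}|\ip{y_k}{JF_j}|^p\le vT^2/\xi$.
\item $\sum_i\|JB_i\|^2\le(T/S)^{1/s}\xi^{1-1/s}\bigl\|\sum_iB_i^2\bigr\|_s$ for all Hermitian $B_1,\dots,B_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: one level of the family.} Sort the contributions to $S$ by the pair $(\lambda,r)$. For some pair, the set $\Omega_0$ of indices $j$ such that $|F_j|$ has the eigenvalue $\lambda$ with multiplicity $r$ satisfies
\[
S/n_1\le|\Omega_0|\,r\lambda^p\le S.
\]
The statement is unchanged if we multiply the family by a positive constant and divide $J$ by it, so we may assume $\lambda=1$. Put $T=S/r\ge|\Omega_0|$. For $j\in\Omega_0$ let $P_j$ be the spectral projection of $|F_j|$ at $1$, and let $U_j=F_jP_j$. Then $U_j$ is Hermitian and
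\[
U_j^2=P_j\le F_j^2,\qquad \tr(U_jF_j)=\tr P_j=r,\qquad H:=\sum_{j\in\Omega_0}P_j\le h .
\]

\textbf{Step 2: two levels of $h$.} Every $F_j$ is supported on the range of $h$. Insert the spectral resolution of $h$ on both sides of $F_j$ in $\sum_j\tr(U_jF_j)=|\Omega_0|r$. We find spectral projections $Q,Q'$ of $h$, at eigenvalues $\mu,\mu'>0$, with
\[
\operatorname{Re}\sum_j\tr(U_jQF_jQ')\ge|\Omega_0|r/n_2^2\ge S/K .
\]
Give the complex matrices the real inner product $\operatorname{Re}\tr(Y^*Z)$, and define
\[
JB=r^{-1/2}QBQ',\qquad y_j=JU_j,\qquad \bar\mu=\sqrt{\mu\mu'},\qquad\xi=T/\bar\mu .
\]
Then $\|y_j\|\le1$ and (a) holds.

\textbf{Step 3: the Gram matrix.} Put $o_{jk}=\|P_jQP_k\|_2^2$ and $o'_{jk}=\|P_jQ'P_k\|_2^2$. Since $U_j=P_jU_jP_j$ is a contraction,
\begin{equation}\label{eq:overlap}
r|c_{jk}|\le\bigl|\tr\bigl(U_j\,(P_jQP_k)\,U_k\,(P_kQ'P_j)\bigr)\bigr|\le\sqrt{o_{jk}\,o'_{jk}} .
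\end{equation}
The matrices $M_k=QP_kQ$ satisfy $\sum_kM_k=QHQ\le\mu I$ and $\tr M_k\le r$. Also $o_{jk}=\tr(M_kP_j)\le\tr(M_kF_j^2)$. Therefore
\begin{equation}\label{eq:osum}
\sum_{j,k}o_{jk}\le\mu\tr H\le\mu S,
\qquad
\sum_{j,k}o_{jk}^s\le\sum_{j,k}\bigl(\tr M_kF_j^2\bigr)^s\le vS\mu r^{s-1}.
\end{equation}
The same bounds hold for $o'$, with $\mu'$ in place of $\mu$. By \eqref{eq:overlap} and the Cauchy--Schwarz inequality, $\sum|c_{jk}|\le\bar\mu T$ and $\sum|c_{jk}|^s\le v\bar\mu T$. This is (b), because $\bar\mu T=T^2/\xi$.

\textbf{Step 4: the remaining bounds.} We have
\[
|\ip{y_k}{JF_j}|\le r^{-1}\bigl|\tr\bigl((Q'U_k)(P_kQF_j)\bigr)\bigr|\le r^{-1/2}\bigl(\tr M_kF_j^2\bigr)^{1/2}.
\]
By \eqref{eq:osum} the sum in (d) is at most $v\mu T$. Taking adjoints exchanges $Q$ and $Q'$ and preserves the inner product, so the sum is also at most $v\mu'T$. This gives (d).

Let $Q''$ be whichever of $Q,Q'$ has the larger eigenvalue. Since $\tr h=S$, we have $\tr Q''\le S/\bar\mu=r\xi$. For Hermitian $B$, $\|JB\|^2\le r^{-1}\tr(Q''B^2)$. Now (c) follows from \eqref{eq:vis} with the single matrix $Q''$, $a=1$ and $b=r\xi$. Finally, H\"older's inequality gives
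\[
\sum_i\|JB_i\|^2\le r^{-1}(r\xi)^{1-1/s}\Bigl\|\sum_iB_i^2\Bigr\|_s,
\]
which is (e).
\end{proof}

We record two consequences. By (a), H\"older's inequality and (c), $T/K\le T^{1-1/p}(vT\xi^{s-1})^{1/p}$. Thus $v>0$ and
\begin{equation}\label{eq:xi-lower}
\xi^{-1}\le(K^pv)^{1/(s-1)} .
\end{equation}
Next, for every $u>1$,
\begin{equation}\label{eq:gram}
\sum_{j,k}|c_{jk}|^u\le v^{\eta(u)}\,T^2/\xi,
\qquad \eta(u)=\min\Bigl\{1,\frac{u-1}{s-1}\Bigr\}.
\end{equation}
For $u\le s$ this is H\"older's inequality between the two bounds in (b). For $u\ge s$ it follows from the second bound, since $|c_{jk}|\le1$.

\section{Uniform classicalization}\label{sec:uniform}

Let $2<p<\infty$ and $e=\delta\max\{2\delta,1-2\delta\}$. Since $2\delta=(s-1)/s$,
\begin{equation}\label{eq:pe}
pe=\frac{s-1}{s}\quad(p\le4),\qquad pe=\frac{(s-1)^2}{s}\quad(p\ge4).
\end{equation}

\begin{proposition}[Low dimension forces visibility]\label{prop:rank}
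Suppose a family of complexity $K$ and visibility at most $v$ spans a real vector space of dimension at most $d$. Then $v\ge K^{-C}d^{-pe}$, where $C$ depends only on $p$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:flat}. Let $\Pi$ be the orthogonal projection onto the span of the $JF_j$, which has rank at most $d$. The operator $\mathcal G=\sum_jy_j\otimes y_j$ has squared Hilbert--Schmidt norm $\sum c_{jk}^2$. By \eqref{eq:gram},
\[
\sum_j\|\Pi y_j\|^2=\tr(\Pi\mathcal G)\le\sqrt d\,\Bigl(\sum_{j,k}c_{jk}^2\Bigr)^{1/2}\le T\sqrt{d\,v^{\eta(2)}/\xi}.
\]
By (c) and H\"older's inequality, $\sum_j\|JF_j\|^2\le Tv^{1/s}\xi^{1-1/s}$. By (a), the product of these two sums is at least $(T/K)^2$. Squaring, we obtain
\begin{equation}\label{eq:key}
K^{-4}\le d\;v^{\eta(2)+2/s}\;\xi^{1-2/s}.
\end{equation}
At $p=4$ the unknown $\xi$ drops out, and \eqref{eq:key} reads $v\ge K^{-2}d^{-1/2}$. For other $p$ we must bound $\xi$.

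\textbf{Case (i), $p\le4$.} Here $\eta(2)=1$ and the exponent of $\xi$ is nonpositive. Insert \eqref{eq:xi-lower} into \eqref{eq:key}. The exponent of $v$ becomes
\[
1+\frac2s+\frac{2-s}{s(s-1)}=\frac s{s-1},
\]
so $v\ge K^{-C}d^{-(s-1)/s}$.

\textbf{Case (ii), $p\ge4$.} The matrix $R_{jk}=\ip{y_k}{JF_j}$ has rank at most $d$ and trace at least $T/K$. It has at most $T^2$ entries, so by H\"older's inequality and (d),
\[
(T/K)^2\le d\sum_{j,k}R_{jk}^2\le d\,T^2(v/\xi)^{1/s}.
\]
Thus $\xi\le v(dK^2)^s$. Insert this into \eqref{eq:key}, where now $\eta(2)=1/(s-1)$. We get $K^{-2s}\le d^{s-1}v^{s/(s-1)}$, so $v\ge K^{-C}d^{-(s-1)^2/s}$.

By \eqref{eq:pe}, both cases give the claim.
\end{proof}

\begin{theorem}[Subspaces of Schatten classes]\label{thm:embed}
Let $2<p<\infty$ and let $A:\R^d\to S_p$ be real-linear. There is a finite positive measure $m$ on the unit sphere such that
\begin{equation}\label{eq:embed}
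\boxed{\ \|A(t)\|_p\le\|\ip t\cdot\|_{L^p(m)}\le d^{\,e}\,\|A(t)\|_p,\qquad t\in\R^d.\ }
\end{equation}
In particular, every real $d$-dimensional subspace of $S_4$ embeds in $L^4$ with distortion at most $d^{1/8}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}(i) it suffices to show that the hypothesis
\begin{equation}\label{eq:dom}
\sum_j|\ip x{t_j}|^p\le\sum_l|\ip x{t'_l}|^p\qquad\text{for all }x\in\R^d
\end{equation}
implies $S\le d^{pe}S'$, where $S=\sum_j\|A(t_j)\|_p^p$ and $S'=\sum_l\|A(t'_l)\|_p^p$. Compressions of $A$ to finite-dimensional subspaces are again linear and converge to $A$ in $S_p$, so we may assume that $A$ takes values in matrices. Replacing $A$ by $2^{-1/p}\bigl(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\bigr)$, we may assume that these are Hermitian. We may also assume $S>0$.

\textbf{Step 1: the family $A(t_j)$ has visibility at most $v=S'/S$.} Let $\Lambda$ be a linear map from $\R^d$ to a finite-dimensional real Hilbert space. In \eqref{eq:dom} take $x=\Lambda^*z$ and average over a standard Gaussian $z$. This gives
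\[
\sum_j\|\Lambda t_j\|^p\le\sum_l\|\Lambda t'_l\|^p .
\]
Apply this to $\Lambda t=M_k^{1/2}A(t)$, for which $\|\Lambda t\|^2=\tr(M_kA(t)^2)$. Sum over $k$ and use \eqref{eq:jensen} on the right. The result is \eqref{eq:vis} with $vS=S'$.

\textbf{Step 2: tensor powers.} The families $(t_{j_1}\otimes\dots\otimes t_{j_N})$ and $(t'_{l_1}\otimes\dots\otimes t'_{l_N})$ satisfy \eqref{eq:dom} in $(\R^d)^{\otimes N}$. To see this, replace one factor at a time: when the other factors are fixed, a linear functional of the tensor is a linear functional of the remaining factor. Step 1, applied to the linear map $A^{\otimes N}$, shows that the $N$-th tensor power of the family $A(t_j)$ has visibility at most $v^N$. It spans a space of dimension at most $d^N$. By Proposition~\ref{prop:rank},
\[
v^N\ge K_N^{-C}d^{-Npe}.
\]
Take $N$-th roots and let $N\to\infty$. By Lemma~\ref{lem:tensor}, $v\ge d^{-pe}$.
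\end{proof}

\begin{corollary}[Uniform joint classicalization]\label{cor:uniform}
Let $1<\alpha<2$ and $q>0$. For every $\sigma>0$ and all $L_1,\dots,L_d$ there is a compactly supported law $\omega$ on $\R^d$ with
\[
W(t)\le W^{\cl}_\omega(t)\le(c_+/c_-)^2\,d^{\,e}\,W(t),\qquad t\in\R^d .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:embed} to the map \eqref{eq:A}. Form the law in \eqref{eq:model}, dilate it by $c_+/c_-$, and use Lemma~\ref{lem:norm}.
\end{proof}

\section{Classicalization in mean width}\label{sec:mean}

\subsection{A Khintchine inequality without independence}

For $2<p<\infty$, that is $1<\alpha<2$, put
\[
\bar e=\delta\max\{\tfrac12,\ \alpha-1\}.
\]
Thus $\bar e=\delta/2$ for $p\ge3$, and $\bar e=\delta/(p-1)$ for $p\le3$.

\begin{theorem}[Upper Khintchine inequality]\label{thm:khintchine}
Let $2<p<\infty$, let $A(t)=\sum_{i=1}^dt_iA_i$ with $A_i$ Hermitian, and put $\tau=\|(\sum_iA_i^2)^{1/2}\|_p$. There is a measure $m$ on the unit sphere, of mass $(d^{\,\bar e}\tau)^p$, with $\|A(t)\|_p^p\le\widehat m(t)$ for all $t$. Consequently, if a random vector $X$ satisfies $\E|\ip xX|^p\le|x|^p$ for all $x$, then
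\[
\bigl(\E\|A(X)\|_p^p\bigr)^{1/p}\le d^{\,\bar e}\,\tau .
\]
\end{theorem}

\begin{proof}
The second assertion follows from the first by Fubini's theorem. By Lemma~\ref{lem:dual}(ii), we must show that
\begin{equation}\label{eq:lambda}
\sum_j|\ip x{t_j}|^p\le|x|^p\qquad\text{for all }x
\end{equation}
implies $S:=\sum_j\|A(t_j)\|_p^p\le d^{p\bar e}\tau^p$. Assume $S>0$ and put $v=\tau^p/S$.

\textbf{Step 1: consequences of the hypothesis.} Let $\Lambda$ be a linear map into a real Hilbert space, with coordinate functionals $\ip{x_i}\cdot$. The triangle inequality in $\ell_s$ gives
\begin{equation}\label{eq:HS}
\Bigl(\sum_j\|\Lambda t_j\|^p\Bigr)^{1/s}\le\sum_i\Bigl(\sum_j|\ip{x_i}{t_j}|^p\Bigr)^{1/s}\le\|\Lambda\|_2^2 .
\end{equation}
With $\Lambda t=M_k^{1/2}A(t)$ this reads $\sum_j(\tr M_kA(t_j)^2)^s\le(\tr M_k\sum_iA_i^2)^s$. By \eqref{eq:jensen}, the family $F_j=A(t_j)$ has visibility at most $v$.

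If $(t'_k)$ is a second family satisfying \eqref{eq:lambda}, in any dimension, then for every real matrix $B$ of the right size,
\begin{equation}\label{eq:bilinear}
\sum_{j,k}|\ip{t_j}{Bt'_k}|^p\le\sum_k|Bt'_k|^p\le\|B\|_2^p .
\end{equation}
In particular \eqref{eq:lambda} passes to tensor products.

\textbf{Step 2: a lower bound on $v$.} Apply Lemma~\ref{lem:flat} and put $z_i=\sum_{j\in\Omega_0}(t_j)_i\,y_j$. By (a), $T/K\le\sum_i\ip{z_i}{JA_i}$. By (e),
\[
\sum_i\|JA_i\|^2\le(vT)^{2/p}\xi^{1-2/p}.
\]
Use H\"older's inequality with the conjugate exponents $\alpha$ and $p$, then \eqref{eq:gram}, and \eqref{eq:bilinear} with $B=I$:
\[
\sum_i\|z_i\|^2=\sum_{j,k}c_{jk}\ip{t_j}{t_k}\le\sqrt d\,\bigl(v^{\eta(\alpha)}T^2/\xi\bigr)^{1/\alpha}.
\]
The product of the last two bounds is at least $(T/K)^2$. The powers of $T$ cancel, and we obtain
\[
K^{-2}\le\sqrt d\;v^{\eta(\alpha)/\alpha+2/p}\;\xi^{-1/p}.
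\]
By \eqref{eq:xi-lower} it follows that $K^{-C}\le\sqrt d\,v^{\gamma}$, where $C$ depends only on $p$ and
\[
\gamma=\frac{\eta(\alpha)}\alpha+\frac2p+\frac2{p(p-2)}=\frac{p-1}p\Bigl(\eta(\alpha)+\frac2{p-2}\Bigr).
\]
For $p\ge3$ we have $\eta(\alpha)=2/((p-1)(p-2))$ and $\gamma=2/(p-2)$. For $p\le3$ we have $\eta(\alpha)=1$ and $\gamma=(p-1)/(p-2)$. In both cases $1/(2\gamma)=p\bar e$.

\textbf{Step 3: tensor powers.} Apply Steps 1 and 2 to $A^{\otimes N}$ and the family $(t_{j_1}\otimes\dots\otimes t_{j_N})$. The quantities $d$, $S$ and $\tau$ are raised to the power $N$, and hence so is $v$. Thus $K_N^{-C}\le(\sqrt d\,v^\gamma)^N$. By Lemma~\ref{lem:tensor}, $v\ge d^{-p\bar e}$.
\end{proof}

\subsection{The CVaR endpoint $\alpha=\infty$}

At $p=1$ the inequality is reversed, and no flattening is needed.

\begin{theorem}[Lower Khintchine inequality]\label{thm:cvar}
Let $A(t)=\sum_{i=1}^dt_iA_i$ with $A_i$ Hermitian. If a finite family satisfies $\sum_j|\ip x{t_j}|\ge|x|$ for all $x$, then
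\[
\E\|A(g)\|_1\le d^{1/4}\sum_j\|A(t_j)\|_1 .
\]
\end{theorem}

\begin{proof}
Put $F_j=A(t_j)$, $h=\sum_j|F_j|$ and $S=\tr h$. The $t_j$ span $\R^d$, so every $A_i$ is supported on the range of $h$, and we may assume $h>0$. Let $\Gamma$ be the positive semidefinite $d\times d$ matrix with
\[
\ip t{\Gamma t'}=\tr\bigl(h^{-1/2}A(t)\,h^{-1/2}A(t')\bigr).
\]
Splitting each $F_j$ into its positive and negative parts gives
\[
\sum_{j,k}|\ip{t_j}{\Gamma t_k}|\le\sum_{j,k}\tr\bigl(h^{-1/2}|F_j|\,h^{-1/2}|F_k|\bigr)=S .
\]
On the other hand, let $\Gamma_i$ be the rows of $\Gamma$. The hypothesis, Minkowski's inequality and the hypothesis again give
\[
\sum_{j,k}|\ip{t_j}{\Gamma t_k}|\ge\sum_k|\Gamma t_k|
\ge\Bigl(\sum_i\Bigl(\sum_k|\ip{\Gamma_i}{t_k}|\Bigr)^2\Bigr)^{1/2}\ge\|\Gamma\|_2\ge\frac{\tr\Gamma}{\sqrt d}.
\]
So $\tr\Gamma\le\sqrt d\,S$. By H\"older's inequality,
\[
\|A(t)\|_1\le S^{1/2}\|h^{-1/4}A(t)h^{-1/4}\|_2=\bigl(S\ip t{\Gamma t}\bigr)^{1/2}.
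\]
Hence $\E\|A(g)\|_1\le(S\tr\Gamma)^{1/2}\le d^{1/4}S$.
\end{proof}

\subsection{Outer and inner models}

We use two standard moment comparisons \cite[\S3.2]{LT}. For a seminorm $\mathcal N$ on $\R^d$, all the $L^u$-norms of $\mathcal N(g)$, $1\le u<\infty$, are comparable. The same is true for a real bilinear form in two independent vectors of fair signs. In both cases the constants depend only on the exponents.

\begin{corollary}[Joint classicalization in mean width]\label{cor:mean}
Let $q>0$, $\sigma>0$ and $L_1,\dots,L_d$ be given.
\begin{enumerate}[label=(\roman*)]
\item For $1<\alpha<2$ there is a compactly supported law $\omega$ with $W\le W^{\cl}_\omega$ on $\R^d$ and
\[
\E\,W^{\cl}_\omega(g)\le C_{\alpha,q}\,d^{\,\bar e}\,\E\,W(g).
\]
For $\alpha\le3/2$ the exponent is $\bar e=\delta/2$.
\item For $\alpha=\infty$ there is a compactly supported law $\omega$ with $W^{\cl}_\omega\le W$ on $\R^d$ and
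\[
\E\,W^{\cl}_\omega(g)\ge c_{\infty,q}\,d^{-1/4}\,\E\,W(g).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $A$ be the map \eqref{eq:A}. (i) The measure of Theorem~\ref{thm:khintchine} has $\E\,\widehat m(g)=\E|g_1|^p\,(d^{\,\bar e}\tau)^p$. Moreover
\[
\tau^2=\|\E A(g)^2\|_s\le\E\|A(g)\|_p^2\le C\,(\E\|A(g)\|_p)^2 .
\]
Dilate the law in \eqref{eq:model} by $c_+/c_-$ and apply Lemma~\ref{lem:norm}.

(ii) By Theorem~\ref{thm:cvar} and Lemma~\ref{lem:dual}(iii), there is a measure of mass $D=d^{-1/4}\E\|A(g)\|_1$ with $\widehat m(t)\le\|A(t)\|_1$. It has $\E\,\widehat m(g)=\sqrt{2/\pi}\,D$. Dilate the law in \eqref{eq:model} by $c_-/c_+$ and apply Lemma~\ref{lem:norm}.
\end{proof}

\subsection{Optimality}

The following is the classical comparison of rank-one matrices with Gaussian matrices; see \cite{McC,GL,Pis} for the underlying obstruction.

\begin{proposition}[Full matrix algebras]\label{prop:lower}
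Let $1<\alpha\le\infty$, $q>0$ and $d=k^2$. On $\mathbb C^{2k}$ take $\sigma=I/2k$ and the observables $|i\rangle\langle k+j|+|k+j\rangle\langle i|$, $1\le i,j\le k$. Let $\omega$ be a compactly supported law on $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha<2$ and $W\le W^{\cl}_\omega$, then $\E\,W^{\cl}_\omega(g)\ge c_{\alpha,q}\,d^{\delta/2}\,\E\,W(g)$.
\item If $\alpha>2$ and $W^{\cl}_\omega\le W$, then $\E\,W^{\cl}_\omega(g)\le C_{\alpha,q}\,d^{-\delta/2}\,\E\,W(g)$.
\end{enumerate}
Hence the exponents of Theorem~\ref{thm:embed} and Corollary~\ref{cor:uniform} are optimal at $\alpha=4/3$. Those of Corollary~\ref{cor:mean} are optimal for $\alpha\le3/2$ and for $\alpha=\infty$.
\end{proposition}

\begin{proof}
Write $\asymp$ for comparability with constants depending on $\alpha$ and $q$. Translating $\omega$ does not change $W^{\cl}_\omega$, so assume $\omega$ is centered and put $\mathcal N(t)=\|\ip t\cdot\|_{L^p(\omega)}$. View $t$ as a real $k\times k$ matrix. By Lemma~\ref{lem:norm}, $W(t)\asymp k^{-1/p}\|t\|_p$ and $W^{\cl}_\omega\asymp\mathcal N$.

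Let $u=\varepsilon\otimes\varepsilon'$, where $\varepsilon,\varepsilon'$ are independent vectors of fair signs. For each $x$, $\E|\ip xu|^p\asymp|x|^p\asymp\E|\ip xg|^p$. Integrating over $\omega$ gives
\[
\bigl(\E\,\mathcal N(u)^p\bigr)^{1/p}\asymp\bigl(\E\,\mathcal N(g)^p\bigr)^{1/p}\asymp\E\,W^{\cl}_\omega(g).
\]
But $\|u\|_p=k$, while $\E\|g\|_p\asymp k^{1/2+1/p}$. So $W(u)\asymp k^{1/2-1/p}\,\E\,W(g)$ for every choice of signs. Both claims follow by comparing $W$ and $W^{\cl}_\omega$ at $u$.
\end{proof}

The same vector $u$, multiplied by a constant, shows that the exponents in Theorem~\ref{thm:khintchine} for $p\ge3$ and in Theorem~\ref{thm:cvar} are optimal.

\begin{remark}[Why the budget is fixed]\label{rem:budget}
A law that serves all budgets at once can be forced to lose $\sqrt d$. Let $1<\alpha<\infty$, let $\sigma=I/n$, and let $L_1,\dots,L_d$ be traceless anticommuting Hermitian unitaries. Then $L_t$ takes the values $\pm|t|$ with equal probability. Suppose that $W\le W^{\cl}_\omega\le DW$ for all $q$ and $t$, with $\omega$ centered. Letting $q\to\infty$ shows that $|x|\le D$ on the support of $\omega$. Letting $q\to0$ and using the square-root law \cite[\S5]{RB} gives $\int\ip tx^2d\omega\ge|t|^2$. Summing over an orthonormal basis gives $D^2\ge d$.
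\end{remark}

\section{Exact classicalization at $\alpha=1$}\label{sec:entropy}

We use Stahl's theorem \cite{Stahl} in the form given in \cite[\S4]{RB}. For a faithful state $\rho$ and a Hermitian $L$ there is a probability measure $\omega_1(\rho,L)$ on $[\lambda_{\min}(L),\lambda_{\max}(L)]$ with
\begin{equation}\label{eq:stahl}
\tr e^{\log\rho+zL}=\int e^{z\ell}\,d\omega_1(\rho,L)(\ell),\qquad z\in\mathbb C .
\end{equation}
For $z\in\mathbb C^d$ put $Z(z)=\tr\exp(\log\sigma+\sum_iz_iL_i)$. For real $t$ put $\Phi(t)=\log Z(t)$ and $\sigma_t=e^{\log\sigma+L_t}/Z(t)$.

\begin{theorem}[Stahl's theorem in several variables]\label{thm:stahl}
Let $\Sigma$ be a positive definite real $d\times d$ matrix such that
\begin{equation}\label{eq:noise}
\tr\bigl(\Sigma^{-1}\nabla^2\Phi(t)\bigr)\le\frac{\pi^2}4\qquad\text{for all }t\in\R^d .
\end{equation}
Then there is a probability measure $\omega$ on $\R^d$ with
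\begin{equation}\label{eq:joint}
\boxed{\ e^{\frac12\ip t{\Sigma t}}\;\tr e^{\log\sigma+L_t}=\int e^{\ip tx}\,d\omega(x),\qquad t\in\R^d.\ }
\end{equation}
If $\pi^2/4$ is replaced by any larger constant, the statement fails for all large $d$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the candidate density.} Extend $\ip\cdot\cdot$ bilinearly to $\mathbb C^d$ and put $\Psi(z)=Z(z)e^{\ip z{\Sigma z}/2}$. For $t,k\in\R^d$ let $\nu_{t,k}=\omega_1(\sigma_t,L_k)$. By \eqref{eq:stahl},
\begin{equation}\label{eq:char}
\frac{Z(t+\zeta k)}{Z(t)}=\int e^{\zeta\ell}\,d\nu_{t,k}(\ell),\qquad\zeta\in\mathbb C .
\end{equation}
Thus $\nu_{t,k}$ has mean $\mu_{t,k}=\ip k{\nabla\Phi(t)}$ and variance $\ip k{\nabla^2\Phi(t)k}$. Taking $\zeta=i$ gives $|\Psi(t+ik)|\le\Psi(t)e^{-\ip k{\Sigma k}/2}$. By Cauchy's theorem, applied in one coordinate at a time, the continuous function
\[
w(x)=(2\pi)^{-d}\int_{\R^d}\Psi(t+ik)\,e^{-\ip{t+ik}x}\,dk
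\]
does not depend on $t$.

\textbf{Step 2: positivity.} Fix $x$. The function $t\mapsto\Phi(t)+\frac12\ip t{\Sigma t}-\ip tx$ is strongly convex. Choose $t$ to be its minimizer, so that $x=\nabla\Phi(t)+\Sigma t$. Let $k$ be a centered Gaussian vector with covariance $\Sigma^{-1}$. By \eqref{eq:char},
\begin{equation}\label{eq:saddle}
w(x)=\frac{\Psi(t)\,e^{-\ip tx}}{\sqrt{(2\pi)^d\det\Sigma}}\;
\E\int\cos(\ell-\mu_{t,k})\,d\nu_{t,k}(\ell).
\end{equation}
The sine term has dropped out because it is odd in $k$. For all real $y$,
\[
\cos y\ge\frac\pi4-\frac{y^2}\pi .
\]
Indeed, the difference is even and vanishes at $\pi/2$. Its derivative $2y/\pi-\sin y$ is nonpositive on $[0,\pi/2]$ and nonnegative afterwards. So the expectation in \eqref{eq:saddle} is at least
\[
\frac\pi4-\frac1\pi\,\E\ip k{\nabla^2\Phi(t)k}
=\frac\pi4-\frac1\pi\tr\bigl(\Sigma^{-1}\nabla^2\Phi(t)\bigr)\ge0 .
\]

\textbf{Step 3: inversion.} For each $t$, the nonnegative function $e^{\ip tx}w(x)$ is the Fourier transform of the continuous integrable function $k\mapsto(2\pi)^{-d}\Psi(t+ik)$. Multiply it by $e^{-\varepsilon|x|^2}$, integrate, and let $\varepsilon\downarrow0$. Monotone convergence gives $\int e^{\ip tx}w(x)\,dx=\Psi(t)$. Since $\Psi(0)=1$, the measure $d\omega=w\,dx$ is a probability measure satisfying \eqref{eq:joint}.

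\textbf{Step 4: optimality.} It suffices to treat constants $C$ with $\pi^2/4<C\le\pi^2$. Take the state and the anticommuting observables of Remark~\ref{rem:budget}. Then $\Phi(t)=\log\cosh|t|$, $Z(ik)=\cos|k|$, and
\[
\tr\nabla^2\Phi(t)=\frac1{\cosh^2|t|}+(d-1)\frac{\tanh|t|}{|t|}\le d .
\]
So $\Sigma=(d/C)I$ satisfies \eqref{eq:noise} with $C$ in place of $\pi^2/4$. A measure satisfying \eqref{eq:joint} would have the integrable characteristic function $\Psi(ik)$, and hence the continuous density $w$. By \eqref{eq:saddle} at $x=t=0$, the value $w(0)$ has the sign of $\E\cos(\sqrt{C/d}\,|g|)$. As $d\to\infty$ this expectation tends to $\cos\sqrt C<0$, a contradiction.
\end{proof}

An admissible $\Sigma$ always exists. If $\|L_k\|_\infty\le|k|$ for all $k$, then $\nu_{t,k}$ has variance at most $|k|^2$, and $\Sigma=(4d/\pi^2)I$ satisfies \eqref{eq:noise}.

\begin{corollary}[All observables and all budgets]\label{cor:entropy}
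Assume \eqref{eq:noise}, and let $\omega^t$ be the law of $\ip tx$ under $\omega$. Then $\omega^t$ is the convolution of $\omega_1(\sigma,L_t)$ with the centered normal law of variance $\ip t{\Sigma t}$. For all $q\ge0$ and $t\in\R^d$,
\[
V_1(q;L_t)\le V_1^{\cl}(q;\omega^t)\le V_1(q;L_t)+\sqrt{2q\,\ip t{\Sigma t}},
\]
where $V_1^{\cl}(q;\omega^t)$ is the largest mean of a law within relative entropy $q$ of $\omega^t$.
\end{corollary}

\begin{proof}
The first claim follows by comparing \eqref{eq:stahl} with \eqref{eq:joint}. Put $b=\ip t{\Sigma t}$. The quantum and classical Gibbs variational principles give (see \cite[\S\S2--3]{RB})
\[
V_1(q;L_t)=\inf_{u>0}\frac{q+\Phi(ut)}u,\qquad
V_1^{\cl}(q;\omega^t)=\inf_{u>0}\frac{q+\Phi(ut)+bu^2/2}u .
\]
The first inequality is now clear. For the second, take $u=\min\{u_1,u_2\}$ with $u_1,u_2>0$. Since $\Phi(ut)/u$ is nondecreasing in $u$, the classical objective is at most
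\[
\frac{q+\Phi(u_1t)}{u_1}+\Bigl(\frac q{u_2}+\frac{bu_2}2\Bigr).
\]
Minimize over $u_1$ and $u_2$.
\end{proof}

\section{Discussion}\label{sec:disc}

For several observables, classicalization has a cost that can be bounded in terms of their number alone. In each case where we have found its exponent for $\alpha>1$, the exponent is half the Euclidean one and is attained by a full matrix algebra. The reason is \eqref{eq:overlap}: a correlation between two matrices requires an overlap of their ranges on both sides. At $\alpha=1$ the cost can instead be paid as Gaussian noise, and anticommuting observables show that the constant in \eqref{eq:noise} cannot be improved.

The main open question is whether the uniform distortion is $O(d^{\delta/2})$ at every order $\alpha>1$. Our argument reaches this only at $\alpha=4/3$, where $\xi$ cancels from \eqref{eq:key}. For $\alpha>2$ we do not know any uniform exponent below $\delta$. At $\alpha=\infty$ the question is whether every $d$-dimensional subspace of the trace class embeds in $L^1$ with distortion $O(d^{1/4})$. In mean width, the optimal exponent remains open for $3/2<\alpha<2$ and for $2<\alpha<\infty$. Finally, the laws of Sections~\ref{sec:uniform} and~\ref{sec:mean} come from a separation argument, and it would be useful to construct them efficiently.

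\section*{Appendix A. Proof of the duality lemma}

In each part it suffices to find $m$ satisfying the required inequalities on an arbitrary finite set $\Theta\subset\R^d$ that contains the standard basis. Indeed, these inequalities define weak-$*$ closed sets of measures. The masses are fixed in (ii) and (iii). In (i) they are bounded by the inequalities at the basis vectors, because $\sum_i|x_i|^p$ is bounded below on the sphere. Compactness then gives one measure for all $t$.

(i) The set $\mathcal C=\{(\widehat m(t))_{t\in\Theta}:m\ge0\}$ is the cone over a compact convex set that does not contain $0$, so it is closed. Suppose it misses the box $\prod_{t\in\Theta}[\varphi(t),D\varphi(t)]$. Then some $y\in\R^\Theta$ is nonnegative on $\mathcal C$ and negative on the box. Writing $y=y^+-y^-$, we obtain
\[
\sum_ty^-_t|\ip xt|^p\le\sum_ty^+_t|\ip xt|^p\ \text{ for all }x,
\qquad
D\sum_ty^+_t\varphi(t)<\sum_ty^-_t\varphi(t).
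\]
The families $((y^-_t)^{1/p}t)$ and $((y^+_t)^{1/p}t)$ contradict the hypothesis.

(ii) Let $y$ be a probability vector on $\Theta$. After rescaling the family $(y_t^{1/p}t)$, the hypothesis gives
\[
\sum_ty_t\varphi(t)\le D\max_{|x|=1}\sum_ty_t|\ip xt|^p .
\]
So for every $y$ there is a measure $m$ of mass $D$ with $\sum_ty_t(\widehat m(t)-\varphi(t))\ge0$. By the minimax theorem, one such $m$ works for all $y$.

(iii) In the same way, the hypothesis gives $\sum_ty_t\varphi(t)\ge D\min_{|x|=1}\sum_ty_t|\ip xt|^p$. Apply the minimax theorem to $\sum_ty_t(\varphi(t)-\widehat m(t))$. \qed

\end{document}
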